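# TWO DAMS AND ONE TIME LAG: WATER STORAGE IS AS HARD AS LINEAR PROGRAMMING, AND EXPTIME-COMPLETE FOR PERIODIC DATA

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper takes up the water storage model with which Farr and Hanson [5, Section 3] illustrate their theory of time delayed constraints. For a single dam, Koopmans [14] constructed the optimal policy directly. Farr and Hanson add tributary dams and travel times, and stop at existence and Kuhn–Tucker conditions. We show that these cannot be improved to an efficient general construction, even with one tributary and fixed heads.

Section 3 gives some concrete instances of our results. The problem studied is the following case of their model.

**Water Storage Problem**

Minimize

$$\int_0^T\psi(s(t))\,dt,\qquad s=g-v_0-v_1,\tag{1}$$

subject to

$$0\le u_i(t)\le\beta_i(t),\qquad 0\le v_i(t)\le\phi_i,\qquad s(t)\ge0,\tag{2}$$

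$$0\le W_1(t)=\Omega_1+\int_0^t(\xi_1-u_1-v_1)\,dt'\le\Theta_1,\tag{3}$$

$$0\le W_0(t)=\Omega_0+\int_0^t\{\xi_0-u_0-v_0+(u_1+v_1)(t'-\alpha)\}\,dt'\le\Theta_0.\tag{4}$$

Water leaving dam 1 reaches the main dam 0 after the lag $\alpha$. The unknowns are the measurable spillages $u_i$ and turbine discharges $v_i$. The inflows are $\xi_i$, the demand is $g$, and $s$ is the rate of thermal generation. The cost $\psi$ is convex, with $\psi(0)=0$ and $\psi'(0)>0$. The release $u_1+v_1$ before time zero is prescribed. It is zero in [5], and any other history can be absorbed into $\xi_0$ on $[0,\alpha)$.

A solution of (2)–(4) is a *schedule*, and its *thermal energy* is $\eta=\int_0^Ts\,dt$. Its cost is at least $\psi'(0)\eta$, and is zero exactly when $\eta=0$. In that case the schedule is *fuel-free*.

All data will be nonnegative integers, written in binary, and the given functions will be constant between consecutive integer times. The data are *listed* if every value on $[0,T]$ is written out. They are *periodic* if the given functions, including the past release, have a common period and only one period is written out.

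Averaging a schedule over each unit interval preserves (2)–(4) and $\eta$. Hence the least thermal energy is the value of a linear program with $O(T)$ variables. It can be found in polynomial time for listed data [11], and in exponential time for periodic data. We prove the following.

- With listed data, the fuel-free schedules project onto any prescribed rational polytope (Theorem 1).
- There are fixed periodic data for which the existence of a fuel-free schedule is EXPTIME-complete when the only input is $\alpha$ in binary and $T=\alpha^4$ (Theorem 2 and Corollary 2.1).
- With periodic data as input, it is EXPTIME-hard even to distinguish least thermal energy $0$ from least thermal energy at least $1$ (Theorem 3). This rules out polynomial time algorithms unconditionally.

The constructions keep the upper spillway closed and let $\beta_0$ vary with time, as [5] permits. Theorem 4 shows that, for listed data, fuel-free operation can be decided by elementary methods if the lag is zero or both spillways are closed.

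The hardness results for hydroelectric scheduling known to us rest on nonconvexity, such as on/off units (Regev and Brody [18]). The present problem is convex. Universality for linear programming was proved for two-commodity flow by Itai [10] and Ding, Kyng and Zhang [3], and for three-way transportation problems by De Loera and Onn [2]. For flows over time, Klinz and Woeginger [12] and Hall, Hippler and Skutella [8] obtained NP-hardness. Periodically specified problems were shown PSPACE-hard by Orlin [17] and Marathe et al. [15], and finite horizon Markov decision problems EXPTIME-complete by Balaji et al. [1].

Those reductions design a network or constraint system that grows with the instance. Here the river always has two dams, and only levels, capacities and timetables can be chosen. The idea of making one length the entire input is taken from the tiling results of Gottesman and Irani [7]. The gap in Theorem 3 uses a theorem of Feige and Kilian [6].

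## 2. RESULTS

**Theorem 1:** Let $P=\{y\in\mathbb R^d:\sum_{j=0}^{d-1}a_{ij}y_j\le b_i,\ i=1,\dots,m\}$ have integer data, and let an integer $K\ge1$ with $P\subset[-K,K]^d$ be given. One can construct in polynomial time an integer $M$ and listed data, with $\beta_1=0$, such that $P$ is the set of vectors

$$\big(W_1(2j\alpha+1)-2M\big)_{j=0}^{d-1}$$

given by fuel-free schedules. If all $a_{ij}\in\{0,\pm1\}$, then $T=8d(3m+1)$.

Two lemmas are needed. The first passes from the river to a discrete system.

Fix positive integers $M,A$ and a number $\omega\in\{0,1\}$. Integers $c$ will be called *cells*. Each cell is declared *open* or *closed*, and is given a bound $E_c\in\{0,M\}$ and an interval $[\lambda_c,\mu_c]\subset[-M,M]$ with integer ends. It is *pinned* if $E_c=0$. Let $\delta(0)=1$ and $\delta(c)=0$ otherwise. The *cell system* is

$$|e_c|\le E_c,\qquad \lambda_c\le f_c\le\mu_c,\tag{5}$$

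$$D_c=f_c+e_c+e_{c-A},\tag{6}$$

$$D_c=D_{c-1}-\omega\delta(c)\quad\text{if $c$ is closed},\tag{7}$$

for $0\le c<T/4$, where $T$ is a multiple of 4 and $e_c=f_c=D_c=0$ for $c<0$. A *solution within $\eta$* satisfies (6) exactly and violates each of (5) and (7) by at most $\eta$.

To this system we associate the river with

$$\alpha=4A,\quad \Theta_0=\Theta_1=\phi_1=4M,\quad \phi_0=8M,\quad \beta_1=0,\quad \Omega_1=2M,\quad\Omega_0=2M-\omega.$$

Cell $c$ occupies the four unit *slots* of $[4c,4c+4)$. Put $o_c=1$ if $c$ is open and $o_c=0$ otherwise. The remaining data are as follows.

| slot | $g$ | $\beta_0$ | $\xi_1$ | $\xi_0$ |
|---|---|---|---|---|
| 1 | $4M$ | $12Mo_c$ | $2M$ | $6Mo_c$ |
| 2 | $0$ | $0$ | $2M-E_c$ | $2M-\mu_c$ |
| 3 | $12M$ | $0$ | $2E_c$ | $\mu_c-\lambda_c$ |
| 4 | $0$ | $0$ | $2M-E_c$ | $2M+\lambda_c$ |

The next table defines reference flows. It also shows the levels they produce at the end of each slot when both reservoirs start at $2M$. The past release is taken to be $\bar v_1$, continued with period 4.

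| slot | $\bar v_1$ | $\bar v_0$ | $\bar u_0$ | $\bar W_1$ | $\bar W_0$ |
|---|---|---|---|---|---|
| 1 | $2M$ | $2M$ | $6Mo_c$ | $2M$ | $2M$ |
| 2 | $0$ | $0$ | $0$ | $4M-E_c$ | $4M-\mu_c$ |
| 3 | $4M$ | $8M$ | $0$ | $E_c$ | $-\lambda_c$ |
| 4 | $0$ | $0$ | $0$ | $2M$ | $2M$ |

**Lemma 1:** Every solution of the cell system comes from a fuel-free schedule through

$$e_c=W_1(4c+1)-2M,\qquad f_c=W_0(4c+1)-2M.\tag{8}$$

Conversely, for a schedule of thermal energy $\eta$, (8) and (6) define a solution within $\eta$.

**Proof:** Given a solution, follow the reference flows in slots 2–4. In slot 1 take

$$v_1=2M+e_{c-1}-e_c,\qquad v_0=4M-v_1,\qquad u_0=6Mo_c+D_{c-1}-\omega\delta(c)-D_c.$$

Since $|e_c|\le M$ and $|D_c|\le3M$, (2) holds with $s=0$. During slot 1, $W_1-\bar W_1$ changes by $e_c-e_{c-1}$. By (6), $W_0-\bar W_0$ changes by

$$(e_{c-A-1}-e_{c-A})+(e_{c-1}-e_c)+(D_c-D_{c-1}+\omega\delta(c))=f_c-f_{c-1}+\omega\delta(c).$$

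These deviations therefore equal $e_c$ and $f_c$ throughout slots 2–4. By (5), the levels lie in $[0,4M]$ at the end of every slot, and they are linear in between.

Conversely, given a schedule, put $e=W_1-\bar W_1$, with $e(t)=0$ for $t\le0$. Put $f=W_0-\bar W_0$ and $D(t)=f(t)+e(t)+e(t-\alpha)$. Then

$$e'=\bar v_1-v_1,\qquad f'=-e'(t-\alpha)+(\bar v_0-v_0)+(\bar u_0-u_0),$$

so that

$$D'=s+\bar u_0-u_0,\qquad D(0)=-\omega.$$

Spillage is possible only in the first slot of an open cell. This gives (7) within $\eta$.

In slots 2–4 we have $0\le\bar v_i-v_i\le s$. Over these slots, therefore, $e$ and $f$ stay within $\eta$ of $e_c$ and $f_c$. The capacity constraints at the end of slot 2 give the upper bounds in (5) within $\eta$. Nonnegativity at the end of slot 3 gives the lower bounds. Q.E.D.

We now picture the cells in a plane, with $c-1$ to the left of $c$ and $c-A$ above it. By (7), a value of $D$ is carried along a row until it meets an open cell. Columns will be used to test sums of these values.

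A *segment with interval $J$* is a run of cells $c,c+A,\dots,c+(l-1)A$ such that:

- the last cell is the only pinned one, and $c-A$ is pinned or negative;
- the first cell has interval $J$, and the others have interval $\{0\}$.

The terms $e$ in (6) telescope. So in a solution within $\eta$, the alternating sum

$$D_c-D_{c+A}+\dots\pm D_{c+(l-1)A}\tag{9}$$

lies within $(l+2)\eta$ of $J$. Conversely, suppose these $D$ are at most $M/l$ in absolute value and (9) lies in $J$. Take $f_c$ equal to (9), and take each $e$ to be the alternating sum of the values $D$ below it in the segment. Then (5) and (6) hold on the segment.

Consider constraints

$$\sum_{j=0}^{d-1}a_{ij}y_j\in J_i,\qquad i=1,\dots,m,\qquad a_{ij}\in\{0,\pm1\},\tag{10}$$

where each $J_i\subset[-M,M]$ is an interval with integer ends. Their *block* has $h=2d$ rows and $w=3m+1$ columns, numbered from zero, and $p=hw$ cells. For constraint $i$, call row $2j+1$ *erased* if $a_{ij}=1$, and row $2j$ erased if $a_{ij}=-1$. The columns are arranged as follows.

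- In columns $0,3,\dots,3m$, each pair of rows $\{2j,2j+1\}$ is a segment with interval $\{0\}$.
- In column $3i-2$, each cell is a segment by itself. Its interval is $\{0\}$ in erased rows and $[-M,M]$ elsewhere.
- Column $3i-1$ is one segment with interval $J_i$.

The open cells are those of column 0 and those of the erased rows in columns $3i-2$ and $3i$. For $y\in\mathbb R^d$, the *pattern of $y$* has $D=y_j$ in rows $2j$ and $2j+1$, except that $D=0$ in the erased rows of columns $3i-2$ and $3i-1$.

**Lemma 2:** If $y$ satisfies (10) and $h\max_j|y_j|\le M$, its pattern extends to a solution on the block. Conversely, given a solution within $\eta$, let $y_j$ be the value of $D$ in column 0, row $2j$. Then $D$ is within $7w\eta$ of the pattern of $y$, and (10) holds within $9p\eta$.

**Proof:** The pattern is constant across closed cells. Its alternating sum in column $3i-1$ is $\sum_ja_{ij}y_j$, and it meets the conditions of the other segments. This proves the first assertion.

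For the second, the two rows of a pair differ by at most $4\eta$ in columns $0,3,\dots,3m$. At least one row of each pair is not erased by constraint $i$, and it changes by at most $3\eta$ between columns $3i-3$ and $3i$. The error in column $3i$ is thus at most $(7i+4)\eta$. The same bound holds in the two preceding columns, where the erased entries are within $4\eta$ of zero. The segment in column $3i-1$ now gives (10) within $7wh\eta+(h+2)\eta\le9p\eta$. Q.E.D.

**Proof of Theorem 1:** First suppose that all $a_{ij}\in\{0,\pm1\}$. Take $M=\max(hK,\max_i|b_i|)$, $J_i=[-M,b_i]$, $A=w$ and $\omega=0$. Number the cell in column $x$ and row $r$ by $x+rw$, and let $T=4p$. In column 0, row $2j$, equation (6) reads $y_j=e_{2jw}$. Lemmas 1 and 2, with $\eta=0$, give the result.

General coefficients are removed by repeated doubling, as in [10]. Starting from $y^{(0)}=y_j$, add unknowns with $\tilde y^{(\nu)}=y^{(\nu)}$ and $y^{(\nu+1)}=y^{(\nu)}+\tilde y^{(\nu)}$, and expand the coefficients in binary. The new equations have the form (10) with $J_i=\{0\}$. The new unknowns are determined by $y$ and bounded by $K\max(1,\max|a_{ij}|)$. Q.E.D.

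For coefficients $0,\pm1$ the construction uses logarithmic space. By [4] and [11], the existence of a fuel-free schedule for listed data is therefore P-complete.

We turn to periodic data. A *two-lag system* is a finite list of linear inequalities, with integer coefficients and nonnegative integer right-hand sides, in terms of the form

$$y(k+aL_1+bL_2),\qquad a,b\in\{-1,0,1\}.$$

Here $k$ ranges over the integers, and $y$ is either $\delta$ or one of finitely many unknown real sequences. The lags $L_1,L_2$ are parameters. Homogeneous equations are allowed, as pairs of inequalities.

**Lemma 3:** Let $S$ be a two-lag system of bit length $n$, and let $K\ge1$ be an integer. In time polynomial in $n$ and $\log K$ one can compute integers $h\ge2$, $w$, $p=hw$, and data of period $4p$ with $\beta_1=0$, having the following properties. For any integers $L,k_1\ge1$, put

$$L_1=L,\qquad L_2=hL-1,\qquad\alpha=4(pL-w).$$

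(a) On every horizon there is a schedule with $\eta\le1$.

(b) Suppose that sequences bounded by $K$ and vanishing for $k<0$ satisfy $S$ for all $k\le k_1$. Then there is a fuel-free schedule for $T=4pk_1$.

(c) Suppose there is a schedule of thermal energy $\eta$ for $T=4p(k_1+3hL)$. Then some sequences vanishing for $k\le-hL$ satisfy $S$ within $2^{O(n)}\eta$ for all $k\le k_1$.

**Proof:** We first simplify $S$. Replace $k$ by $k-L_1-L_2$, so that no term looks ahead. Add an unknown $y_0$ with

$$y_0(k)=y_0(k-L_1)-\delta(k),\tag{11}$$

and replace $\delta$ everywhere else by a new unknown equal to $y_0(k-L_1)-y_0(k)$.

Each delayed term outside (11) can be produced in at most four steps. A step uses two new unknowns with consecutive indices. It sets $y_j$ equal to the sequence to be delayed and imposes one of

$$y_{j-1}(k)=y_j(k-L_1),\tag{12}$$

$$y_{j-1}(k)=y_j(k-L_2).\tag{13}$$

After doubling as in Theorem 1, all other constraints are undelayed and have the form (10), with $0\in J_i$.

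There are now $O(n)$ unknowns and constraints. Sequences as in (b) extend to the new unknowns, which vanish for $k<0$ and are bounded by $2^{O(n)}K$. Choose $M=2^{O(n)}K$ larger than $h$ times this bound and than all right-hand sides. An error in the new system becomes an error at most $2^{O(n)}$ times as large in $S$.

Form the block of the undelayed constraints. For each equation (13), include also a constraint with coefficient $1$ on $y_{j-1}$, coefficient $-1$ on $y_j$, and interval $\{0\}$; its middle column will be modified below. Take $A=pL-w$ and $\omega=1$. Place a copy of the block for every integer $k$, giving its cell in column $x$ and row $r$ the number

$$[k,x,r]=kp+x+rA.$$

Modulo $p$ this is $x-rw$. Hence every integer is used exactly once, and the data have period $4p$ and do not depend on $L$. Direct calculation gives

$$[k,0,r]-1=[k-L_1,\,w-1,\,r+1]\qquad(r<h-1),\tag{14}$$

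$$[k,x,0]-A=[k-L_2,\,x,\,h-1].\tag{15}$$

We make three modifications to every block.

1. Close the cell in column 0, row 0. By (7) and (14), this imposes (11).
2. For each equation (12), close the cell in column 0, row $2j-1$. By (14), this imposes (12).
3. For each equation (13), move the pinned cell of its middle column to row $2j-1$. By (15), segments in that column now run from row $2j$ of block $k-L_2$ to row $2j-1$ of block $k$. Since $h$ is even, the alternating sum of the patterns on such a segment is $y_{j-1}(k)-y_j(k-L_2)$. This imposes (13).

For (a), all intervals contain zero, so the reference levels lie in $[0,4M]$. Follow the reference flows, but reduce $v_0$ by 1 on $[0,1)$.

For (b), give block $k$ the pattern of $y(k)$ and fill in the segments. All variables vanish in blocks with $k<0$. This includes the segments of modification 3: their total is zero, so each $e$ is also, up to sign, the alternating sum down to its own cell. Since $[k,x,r]\ge kp$, all variables vanish on negative cells. Conditions (5)–(7) can fail only in blocks with $k>k_1$, which lie beyond the horizon. Lemma 1 gives the schedule.

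For (c), Lemma 1 gives a solution within $\eta$. Its zero values on negative cells satisfy (5)–(7) as well. Since $[k,x,r]<(k+hL)p$, blocks with $k\le-hL$ vanish, and blocks with $k\le k_1+2hL$ end before the horizon. The estimates in the proof of Lemma 2, with (14) and (15), show that the simplified system holds within $O(p\eta)$ for these $k$. As $L_1+L_2\le2hL$, the assertion follows. Q.E.D.

**Theorem 2:** Let a deterministic one-tape Turing machine be given. Suppose that for each $L\ge2$ it starts, in a nonrejecting state, on a blank tape of $L-1$ squares with marked ends, and never leaves that tape. There are periodic data and integers $p,w,h$, all independent of $L$, such that the river with $\alpha=4(pL-w)$ has these properties.

(a) If the machine never rejects, there is a fuel-free schedule on every horizon.

(b) If it first rejects at step $\theta$, there is a fuel-free schedule for $T=4p(\theta L-1)$, but none for $T=4p(\theta L+4hL^2)$.

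**Proof of Theorem 2:** Write a configuration as a word in positions $0,\dots,L$, with the symbol $\#$ at both ends. An inner symbol records the content of a square and, if the head is there, the state. Its successor is a function $F(a,b,c)$ of its left neighbor, itself and its right neighbor. The initial word is $\#a_1a_0\cdots a_0\#$.

Represent position $j$ at step $i$ by $k=iL_1+jL_2$. Since $L_1=L$ and $L_2=hL-1$ are coprime, distinct pairs with $i\ge0$ and $0\le j<L$ give distinct integers. The end positions give nonnegative multiples of $L$, and inner positions never do.

Take unknowns $R$, $Q$, and $X_a$ for each symbol $a$, subject to

$$\begin{aligned}
&R(k)=R(k-L_1)+\delta(k), &&X_\#(k)\ge R(k),\\
&Q(k)\ge\delta(k-L_2), &&X_{a_1}(k)\ge\delta(k-L_2),\\
&Q(k)\ge Q(k-L_2)-R(k), &&X_{a_0}(k)\ge Q(k-L_2)-R(k),
\end{aligned}\tag{16}$$

$$X_a(k-L_2)+X_b(k)+X_c(k+L_2)-X_{F(a,b,c)}(k+L_1)\le2\qquad(b\ne\#),\tag{17}$$

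$$X_a(k)\le0\quad\text{if $a$ contains a rejecting state}.\tag{18}$$

Apply Lemma 3 with $K=1$.

Let $R=X_\#$ be the indicator of the nonnegative multiples of $L$, and let $Q$ be the indicator of $\{jL_2:1\le j<L\}$. For $a\ne\#$, let $X_a$ indicate the positions holding $a$ in the actual computation. Then (16) and (17) hold for all $k$. Condition (18) holds for all $k$ in case (a), and for $k<\theta L$ in case (b). Lemma 3(b) gives the required schedules.

Now suppose that in case (b) a fuel-free schedule exists on the longer horizon. Lemma 3(c) gives an exact solution for $k\le\theta L+hL^2$. Since $R$ vanishes far to the left, it is the indicator just described. By (16), $X_a\ge1$ wherever $a$ stands in the initial word or at an end position. By (17) and induction, the same is true of every symbol in steps $1,\dots,\theta$. This contradicts (18). Q.E.D.

**Corollary 2.1:** There are fixed periodic data for which the following problem is EXPTIME-complete: given $\alpha$ in binary, decide whether a fuel-free schedule exists for $T=\alpha^4$. For other fixed periodic data, deciding whether one exists on every horizon is EXPSPACE-hard.

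**Proof:** By padding, some EXPTIME-complete language is decided in time $O(2^{|x|/2})$ on one tape. Let $L$ have binary expansion $1x$. The machine first measures its tape, which yields $x$ in $O(L^2)$ steps, and then rejects if $x$ is not in the language. For large $L$ it has enough room, and the longer horizon in Theorem 2(b) is $O(L^3)<\alpha^4$. The finitely many other inputs are handled separately. Membership in EXPTIME was noted in Section 1.

For the second assertion use an EXPSPACE-complete language decided in space $O(2^{|x|/2})$. Q.E.D.

Errors in (17) can multiply at every step of the computation, so this proof gives no useful lower bound on the fuel needed. The next theorem supplies one, at the price of letting the periodic data vary with the input.

**Theorem 3:** For periodic data, deciding whether a fuel-free schedule exists is EXPTIME-complete. It remains EXPTIME-hard for instances that have $\beta_1=0$, admit a schedule, and have least thermal energy either $0$ or at least $1$.

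We use the following result of Feige and Kilian [6]. Every language in EXPTIME has a randomized polynomial time referee who exchanges private messages with two players of perfect recall. On members of the language, the first player can make him accept with probability at least $2/3$. On nonmembers, the second player can hold that probability to at most $1/3$. The next lemma writes this game as a linear program, in the form due to Koller and Megiddo [13].

**Lemma 4:** Fix a language in EXPTIME. From an input one can compute in polynomial time a number $N=2^\ell$ and a Boolean circuit giving entries $a_{ij}\in\{0,\pm1\}$, $0\le i,j<N$, such that:

(a) for a member, some $y\in[0,1]^N$ has $y_0=1$ and $\sum_ja_{ij}y_j\le0$ for all $i$;

(b) for a nonmember, no $y\in[0,1]^N$ has $y_0\ge1-1/N$ and $\sum_ja_{ij}y_j\le1/N$ for all $i$.

**Proof:** By inserting dummy bits, we may assume that the referee draws a secret $\rho\in\{0,1\}^\kappa$ and runs $\kappa$ rounds, where $\kappa$ is polynomial in the input length. In each round he sends each player one question bit and receives one answer bit.

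Let $\sigma$ and $\tau$ denote the players' histories, written as alternating questions and answers. For a complete $\tau$, let $\mathcal A(\tau)$ be the set of $(\sigma,\rho)$ for which the referee, given $\rho$ and the recorded answers, asks the recorded questions and accepts. Impose

$$\begin{aligned}
&x(\emptyset)=y_0,\qquad x(\sigma q0)+x(\sigma q1)=x(\sigma) &&(|\sigma|<2\kappa\text{ even},\ q=0,1),\\
&z(\sigma,\rho)=z(\sigma,\rho'),\qquad\textstyle\sum_\rho z(\sigma,\rho)=x(\sigma) &&(|\sigma|=2\kappa),\\
&V(\tau)\le\textstyle\sum_{(\sigma,\rho)\in\mathcal A(\tau)}z(\sigma,\rho) &&(|\tau|=2\kappa),\\
&V(\tau)\le V(\tau0),\qquad V(\tau)\le V(\tau1) &&(|\tau|\text{ odd}),\\
&V(\tau)\le V(\tau0)+V(\tau1) &&(|\tau|<2\kappa\text{ even}),\\
&V'\le V(\emptyset),\qquad y_0\le V(\emptyset)+V'.
\end{aligned}$$

The unknowns and constraints have names of $O(\kappa)$ bits, and each coefficient is computable in polynomial time.

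For a member, take a winning strategy of the first player. Let $x(\sigma)$ be the product of the probabilities of his answers in $\sigma$, and let $z=2^{-\kappa}x$. Take $V$ and $V'$ as large as the constraints allow. Each $V(\tau)$ is then the probability of an event under a suitable reply of the second player, and so lies in $[0,1]$. Also $V'=V(\emptyset)\ge2/3$, the acceptance probability against a best reply. This proves (a).

For a nonmember, suppose that values in $[0,1]$ satisfy the constraints within $\varepsilon$, with $y_0\ge1-\varepsilon$. Let the first player answer question $q$ after $\sigma$ with probabilities proportional to $x(\sigma q0)$ and $x(\sigma q1)$, or arbitrarily if both vanish. Let $\hat x$ be the products of these probabilities. Then $|\hat x(\emptyset)-x(\emptyset)|\le2\varepsilon$, and the difference grows by at most $\varepsilon$ in each round. Hence $|z-2^{-\kappa}\hat x|\le(\kappa+4)\varepsilon$.

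Some pure strategy of the second player holds the acceptance probability to at most $1/3$. Adding the inequalities for $V$ along that strategy gives $V(\emptyset)\le1/3+2^{O(\kappa)}\varepsilon$. But the last line gives $2V(\emptyset)\ge1-3\varepsilon$. Thus $\varepsilon\ge2^{-O(\kappa)}$, and (b) follows after padding with enough zero rows and columns. Q.E.D.

**Proof of Theorem 3:** Only hardness remains to be shown. Take the matrix of Lemma 4 and put $L=K=2N+7$. We construct a two-lag system of polynomial size that evaluates $a_{ij}y_j$ at $k=iL_1+jL_2$. Call the set of such $k$, with $i,j\ge0$, the *quadrant*. Below $L_1L_2$ its elements have unique representations.

Write $t=z*b$ for the usual product inequalities [16]:

$$t\ge0,\qquad t\le z,\qquad t\le b,\qquad t\ge z+b-1.$$

They hold for $t=zb$ when $z\in\{0,1\}$ and $b\in[0,1]$. If they hold within $\varepsilon$, and $z$ is within $\varepsilon'$ of $z^*\in\{0,1\}$, then

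$$|t-z^*b|\le\varepsilon+\varepsilon'.\tag{19}$$

The system has four parts. Omitted arguments are equal to $k$.

*Markers.* Impose

$$R(k)=R(k-L_1)+\delta(k),\quad Q(k)=Q(k-L_2)+\delta(k),\quad G(k)=G(k-L_2)+R(k).$$

Below $L_1L_2$, these indicate the line $j=0$, the line $i=0$, and the quadrant.

*Counters.* With $P_0=G$, impose for $0\le\nu<\ell$

$$P_{\nu+1}=P_\nu*I_\nu,\qquad I_\nu(k)=(I_\nu+P_\nu-2P_{\nu+1})(k-L_1).\tag{20}$$

This is binary addition with carries $P_\nu$, so the $I_\nu$ are the bits of $i\bmod N$. The same constraints with $L_2$ give the bits of $j\bmod N$. Their last carry, which we call $H$, indicates $j\equiv N-1\pmod N$.

*Circuit.* From these bits compute the indicators $a^+$ and $a^-$ of $a_{ij}=1$ and $a_{ij}=-1$, with indices taken modulo $N$. Use $*$ for conjunction and $G-z$ for the negation of $z$. All sequences so far are zero off the quadrant.

*Matrix inequalities.* Impose

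$$R\le Y\le G,\qquad |Y(k)-Y(k-L_1)|\le Q(k),\qquad t^\pm=a^\pm*Y,$$

$$Z(k)=Z(k-L_2)+t^+(k)-t^-(k),\qquad Z+LH\le L.\tag{21}$$

Apply Lemma 3, and put

$$k_0=N(L_1+L_2),\qquad k_1=k_0+3hL,\qquad T=4pk_1.$$

Then $k_1\le(2N+6)L_2<L_1L_2$. The instance is produced in polynomial time, and it admits a schedule by Lemma 3(a).

For a member, take $Y=y_{j\bmod N}$ on the quadrant and $Y=0$ elsewhere, with $y$ from Lemma 4(a). Then $|Z|\le j+1\le L$. Where $H=1$, $Z$ is a positive multiple of a row sum and hence nonpositive. The system therefore holds for $k\le k_1$. Set all sequences to zero beyond $k_1$. Lemma 3(b) gives a fuel-free schedule.

For a nonmember, take any schedule. Lemma 3(c) gives sequences that vanish for $k\le-hL$ and satisfy the system within $\varepsilon=2^{\rm poly}\eta$ for $k\le k_0$. Here "poly" denotes a polynomial in the input length. Let $B=k_0+hL\le2^{\rm poly}$. The markers differ from their intended values by at most $2B^2\varepsilon$.

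The counters run for exponentially many steps, so their errors need care. Let $\varepsilon_\nu$ be the largest error of $P_\nu$ for $k\le k_0$. By (19) and (20), $I_\nu(k)$ is within $3(\varepsilon_\nu+\varepsilon)$ of either $I_\nu(k-L_1)$ or $1-I_\nu(k-L_1)$, according to the intended carry. In both cases the previous error of $I_\nu$ is passed on without amplification. Hence $I_\nu$ has error at most $3B(\varepsilon_\nu+\varepsilon)$, and

$$\varepsilon_{\nu+1}\le(3B+1)(\varepsilon_\nu+\varepsilon).$$

There are only $\ell$ bits, so all errors in both counters are at most $2^{\rm poly}\eta$. Each circuit gate adds together the errors of two inputs and $\varepsilon$. A bound of the same form therefore holds for $a^\pm$.

Let $y_j$ be the point of $[0,1]$ nearest to $Y(jL_2)$. Then $y_0\ge1-2^{\rm poly}\eta$. For $i,j<N$, the value $Y(iL_1+jL_2)$ is within $2^{\rm poly}\eta$ of $y_j$.

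Now sum the recurrence for $Z$ backward from $k=iL_1+(N-1)L_2$. There are at most $B$ steps before the sequences vanish. By (19), the steps off the quadrant contribute only errors, so $Z(k)$ is within $2^{\rm poly}\eta$ of $\sum_ja_{ij}y_j$. The intended value of $H(k)$ is 1, and (21) yields

$$\sum_ja_{ij}y_j\le2^{\rm poly}\eta\qquad\text{for all }i<N.$$

Lemma 4(b) forces $\eta\ge2^{-q}$ for a fixed polynomial $q$ in the input length. Finally, multiply all data except $\alpha$ and $T$ by $2^q$. This multiplies every schedule and its thermal energy by $2^q$. Q.E.D.

**Corollary 3.1:** There is a $\gamma>0$ with the following property. For any $\psi$ as in Section 1, no deterministic algorithm computes the optimal cost of all feasible periodic instances of bit length $n$ in time $O(2^{n^\gamma})$, either within $\psi'(0)/3$ or within any multiplicative factor. Unless NP = EXPTIME, the need for thermal generation does not always have a certificate of polynomial length that can be checked in polynomial time.

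**Proof:** In Theorem 3 the optimal cost is $0$ or at least $\psi'(0)$. The first assertion follows from the time hierarchy theorem. The second follows because EXPTIME is closed under complement. Q.E.D.

The last statement covers Kuhn–Tucker multipliers, however they are encoded. We finish by showing what happens when the lag or the spillway is removed.

**Theorem 4:** For listed data, the existence of a fuel-free schedule can be decided

(a) in $O(T)$ arithmetic operations if $\alpha=0$;

(b) in $O(T^2)$ arithmetic operations if $\beta_0=\beta_1=0$. In this case, if a fuel-free schedule exists, there is one whose flows are multiples of $1/2$.

**Proof of Theorem 4:** We may take the flows constant on unit intervals, with $v_0=g-v_1$.

(a) The possible increments of $(W_0,W_1)$ in one interval form a sum of three line segments, with directions $(2,-1)$, $(1,-1)$ and $(1,0)$. The attainable set at the next integer time is obtained by adding these segments and intersecting with $[0,\Theta_0]\times[0,\Theta_1]$. By induction it is a possibly degenerate polygon with sides in those three directions or the direction $(0,1)$. It has at most eight sides, so each update takes $O(1)$ operations.

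(b) Put $X_n=\int_0^nv_1\,dt$, with $X_n=0$ for $n\le0$. Constraints (2)–(4) are integer bounds on $X_n-X_{n-1}$, on $X_n$, and on $X_n+X_{n-\alpha}$. We use the standard doubling for such systems; compare [9]. Introduce $X_n^+$ for $X_n$ and $X_n^-$ for $-X_n$. Write each two-variable inequality in both ways as a bound on a difference, and each bound on $X_n$ as a bound on $X_n^+-X_n^-$. A solution of the old system gives one of the new, and a solution of the new gives $X_n=(X_n^+-X_n^-)/2$. The new system is a shortest path problem with $O(T)$ nodes and arcs. The Bellman–Ford method decides it in $O(T^2)$ operations, with an integer solution when there is any. Q.E.D.

## 3. Examples of Rivers with One Time Lag

Consider the equations

$$y_0-y_1=0,\qquad y_1-y_2=0,\qquad y_0+y_1+y_2=1,$$

written in the form (10) with one-point intervals. Their block has six rows and ten columns. The first four columns carry the following pattern, in which an asterisk marks an open cell.

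| row | column 0 | column 1 | column 2 | column 3 |
|---|---|---|---|---|
| 0 | $y_0^*$ | $y_0$ | $y_0$ | $y_0$ |
| 1 | $y_0^*$ | $0^*$ | $0$ | $y_0^*$ |
| 2 | $y_1^*$ | $0^*$ | $0$ | $y_1^*$ |
| 3 | $y_1^*$ | $y_1$ | $y_1$ | $y_1$ |
| 4 | $y_2^*$ | $y_2$ | $y_2$ | $y_2$ |
| 5 | $y_2^*$ | $y_2$ | $y_2$ | $y_2$ |

The alternating sum down column 2 is $y_0-y_1$. The unknown $y_2$ crosses that column without affecting it, and column 3 restores the erased entries.

With $M=6$ we obtain a river with integer data, $\alpha=40$ and $T=240$. It can be run without fuel, but only if the upper reservoir holds exactly $12\tfrac13$ units at times 1, 81 and 161. By Theorem 4(b), no river with integer data and closed spillways behaves in this way.

Next apply Theorem 2 to a machine that measures its tape and performs trial division. We obtain fixed periodic data, and constants $p,w$, such that the river with lag $4(pL-w)$, $L\ge2$, can be run without fuel on every horizon exactly when $L$ is prime.

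Finally, take a machine that counts through all binary words on its tape and then rejects. The resulting river can be run without fuel for a time exponential in $\alpha$, although its data repeat with a fixed period. On longer horizons every schedule must eventually use the thermal station.

## REFERENCES

[1] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi, On the complexity of value iteration, *Proc. ICALP*, 2019.

[2] J. A. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM J. Optim.* 17 (2006), 806–821.

[3] M. Ding, R. Kyng and P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, arXiv:2201.11587.

[4] D. Dobkin, R. J. Lipton and S. Reiss, Linear programming is log-space hard for P, *Inform. Process. Lett.* 8 (1979), 96–97.

[5] W. H. Farr and M. A. Hanson, *Continuous time programming with nonlinear time delayed constraints*, Statistics Report M248, Florida State University, 1972.

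[6] U. Feige and J. Kilian, Making games short, *Proc. 29th ACM STOC* (1997), 506–516.

[7] D. Gottesman and S. Irani, The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems, *Proc. 50th IEEE FOCS*, 2009.

[8] A. Hall, S. Hippler and M. Skutella, Multicommodity flows over time: efficient algorithms and complexity, *Theoret. Comput. Sci.* 379 (2007), 387–404.

[9] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, *Math. Programming* 62 (1993), 69–83.

[10] A. Itai, Two-commodity flow, *J. ACM* 25 (1978), 596–611.

[11] L. G. Khachiyan, A polynomial algorithm in linear programming, *Soviet Math. Dokl.* 20 (1979), 191–194.

[12] B. Klinz and G. J. Woeginger, Minimum-cost dynamic flows: the series-parallel case, *Networks* 43 (2004), 153–162.

[13] D. Koller and N. Megiddo, The complexity of two-person zero-sum games in extensive form, *Games Econom. Behav.* 4 (1992), 528–552.

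[14] T. C. Koopmans, Water storage policy in a simplified hydroelectric system, *Proc. First International Conference on Operational Research*, Oxford, 1957.

[15] M. V. Marathe, H. B. Hunt III, R. E. Stearns and V. Radhakrishnan, Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems, *SIAM J. Comput.* 27 (1998), 1237–1261.

[16] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, *Math. Programming* 10 (1976), 147–175.

[17] J. B. Orlin, The complexity of dynamic languages and dynamic optimization problems, *Proc. 13th ACM STOC*, 1981.

[18] S. Regev and E. J. R. Brody, Fast and accurate hydro unit commitment, arXiv:2610.40918.

**Abstract**

The convex water storage model of Farr and Hanson is studied for two dams, fixed heads and one time lag, with a time-dependent limit on spillage. Every rational polytope is a projection of the set of schedules that meet demand without thermal generation. For periodic data, including a periodic past release, and with lag and horizon in binary, the existence of such a schedule is EXPTIME-complete. Hardness persists with a gap of one unit of thermal energy. Without the gap, it persists for fixed data with the lag as the only input. For explicitly listed data, the same question has elementary linear or quadratic time solutions when the lag is zero or both spillways are closed.

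*Key words:* continuous time programming, time delayed constraints, hydroelectric scheduling, computational complexity.
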